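# A Note on the Level Test for the Global Maxima of a Convex Function Over a Submanifold

Claude

*Autonomous unpublished manuscript*

Hiriart-Urruty and Ledyaev showed that a non-minimizing point of a convex set maximizes a convex function globally if and only if every feasible point at its level is stationary. We ask on which nonconvex sets this test remains exact, among the closures of connected $\mathcal C^2$ submanifolds $M$ of $\mathbb R^n$. It is exact for all strongly convex objectives if and only if $M$ is saddle, and for all convex objectives if $M$ is, for instance, minimal. For strictly convex objectives a sharp threshold appears. On a real-analytic saddle submanifold the test is exact when the gradient has local modulus of continuity $o(r^{1/3})$. On an algebraic saddle surface in $\mathbb R^4$ it fails for an objective whose gradient has local modulus $O(r^{1/3})$.

## 1. Characterizing the submanifolds on which the level test is exact

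Let $f:\mathbb R^n\to\mathbb R$ be *convex* and let $C\subset\mathbb R^n$ be closed. For $x\in C$, let $N(C,x)$ be the Fréchet normal cone, consisting of the vectors $s$ with $\langle s,y-x\rangle\le o(|y-x|)$ as $y\to x$ in $C$. If $x$ maximizes $f$ on $C$, even locally, the subgradient inequality gives $\partial f(x)\subset N(C,x)$. A global maximum $\bar x$ therefore passes the *level test*:

$$\partial f(x)\subset N(C,x)\quad\text{for all }x\in C\text{ with }f(x)=f(\bar x).\tag{1}$$

We say that the test is *exact for $f$ on $C$* if, conversely, every $\bar x\in C$ satisfying (1) and $f(\bar x)>\inf_C f$ is a global maximum.

The idea of scanning a level surface is due to Strekalovsky (see [12]). His condition involves infeasible points too, and depends on $C$ only through its closed convex hull. Hiriart-Urruty and Ledyaev [7, Theorem 1.1] removed the infeasible points by proving that (1) is exact whenever $C$ is convex. Such criteria were re-examined in [5], and were carried over to optimal control in [4] and to locally Lipschitz objectives in [6].

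Once only feasible points are scanned, $C$ can no longer be replaced by its convex hull. The test plainly fails on a two-point set, and we shall see that it fails on a sphere. So which property of convex sets makes it work?

Throughout, $M$ is a *connected embedded $\mathcal C^2$ submanifold* of $\mathbb R^n$, without boundary and of dimension $m\ge1$, and $C=\overline M$. A closed convex set with more than one point is of this form, with $M$ its relative interior. No regularity is required along $C\setminus M$.

Write $T_x$, $N_x$ and $II_x$ for the tangent space, the normal space and the second fundamental form at $x\in M$. Since $M$ is locally closed, $N(C,x)=N_x$. Put

$$Q_{x,\xi}(v)=\langle\xi,II_x(v,v)\rangle\qquad(\xi\in\mathbb R^n,\ v\in T_x).$$

The submanifold is *saddle* if none of these forms is definite. For a surface in $\mathbb R^3$ this means nonpositive Gauss curvature. For regular constraints $g_i=0$ it means that no combination of the $D^2g_i(x)$ is definite on $T_x$. We call $M$ *locally uniformly saddle* if each of its points has a neighbourhood $U$ in $M$ and a constant $k\ge0$ such that

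$$-\lambda_{\min}(Q_{x,\xi})\le k\,\lambda_{\max}(Q_{x,\xi})\qquad(x\in U,\ \xi\in\mathbb R^n).\tag{2}$$

**Theorem 1.1.** *The following are equivalent:*

*(a) $M$ is saddle;*

*(b) the level test is exact on $C$ for every strongly convex $f$;*

*(c) the level test is exact on $C$ for every strongly convex $f$ of class $\mathcal C^2$.*

*If $m=n-1$, they are also equivalent to:*

*(d) the level test is exact on $C$ for every strictly convex $f$.*

**Theorem 1.2.** *If $M$ is locally uniformly saddle, the level test is exact on $C$ for every convex $f$.*

We make three comments before the proofs.

- Condition (2) holds when $II=0$. This recovers [7, Theorem 1.1] for finite convex functions on $\mathbb R^n$. By compactness, (2) also holds when $Q_{x,\xi}$ is indefinite for every nonzero $\xi\in N_x$, as for the bilinear constraint $x_3=x_1x_2$.
- Minimal submanifolds satisfy (2) with $k=m-1$, because their forms are traceless. Thus Theorem 1.2 covers irreducible complex algebraic varieties. It also covers the real $p\times q$ matrices of rank at most $r$ in the unit ball of any norm, for $1\le r<\min(p,q)$, since the matrices of rank $r$ form a connected minimal cone (see [9] for minimality).
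- The closest geometric result is Osserman's theorem [11]: $M$ is saddle exactly when its bounded domains lie in the convex hulls of their boundaries. That is a weak maximum principle. We need a boundary point principle, saying that $M$ cannot leave $\{f\le f(\bar x)\}$ while being tangent to the boundary wherever it meets it. For minimal $M$ and smooth $f$ this is Hopf's lemma [8], whose barrier we borrow. Section 2 shows that on saddle submanifolds the two principles really differ.

Suppose that the test is not exact for $f$ on $C$, and subtract a constant so that the offending level is $0$. Since $M$ is dense in $C$,

$$f\text{ takes both signs on }M,\quad\text{and}\quad\partial f(z)\subset N_z\ \text{ whenever }z\in M,\ f(z)=0.\tag{3}$$

Let $A=M\cap\{f<0\}$ and let $F$ be its boundary in $M$. Then $F\ne\emptyset$ by connectedness, and $f=0$ on $F$. For $z\in F$ and $s\in\partial f(z)$ we have

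$$\langle s,y-z\rangle\le f(y)\qquad(y\in\mathbb R^n).\tag{4}$$

Taking $y\in A$ shows that $\langle s,\cdot\rangle$ is not constant on $M$. In particular $s\ne0$.

Call $(z,p)$ a *contact pair*, and $z$ a *contact point*, if $z\in F$, $p\in T_z$ is a unit vector, and some $\mathcal C^2$ function $\rho$ defined near $z$ satisfies

$$\rho(z)=0,\qquad D\rho(z)=\langle p,\cdot\rangle\ \text{ on }T_z,\qquad M\cap\{\rho>0\}\subset A\ \text{ near }z.$$

In a chart, any open ball contained in $A$ whose boundary meets $F$ produces a contact pair. Taking maximal balls with centres near $F$ shows that contact points are dense in $F$.

For a $\mathcal C^2$ function $h$ and $v\in T_y$, set

$$H_yh(v)=D^2h(y)(v,v)+Q_{y,\nabla h(y)}(v).$$

This is the Hessian of $h|_M$, so $H_yh\le0$ at a local maximum of $h$ on $M$.

**Lemma 1.3.** *Assume (3) and let $(z,p)$ be a contact pair.*

*(i) If $\mu\ge0$ and $f-\frac\mu2|\cdot|^2$ is convex, then $Q_{z,s}(v)\le-\mu|v|^2$ for all $s\in\partial f(z)$ and $v\in T_z$.*

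*(ii) For every $\varepsilon>0$ there are $y\in M$ with $|y-z|<\varepsilon$ and $\xi\in\mathbb R^n$ such that*

$$Q_{y,\xi}(v)\le\varepsilon|v|^2-\langle p,v\rangle^2\qquad(v\in T_y).\tag{5}$$

*(iii) If $M$ is saddle, then $m\ge2$ and $0\in\operatorname{conv}\{II_z(v,v):v\in T_z\cap p^\perp,\ |v|=1\}$.*

**Proof.** [Assertion (i)]. Let $\langle p,v\rangle>0$, and take a $\mathcal C^2$ curve $c$ in $M$ with $c(0)=z$ and $c'(0)=v$. For small $t>0$ we have $c(t)\in A$. As $s$ is normal,

$$0>f(c(t))\ge\langle s,c(t)-z\rangle+\tfrac\mu2|c(t)-z|^2=\tfrac{t^2}2\big(Q_{z,s}(v)+\mu|v|^2\big)+o(t^2).$$

The resulting inequality extends to all $v$ by evenness and continuity.

[Assertion (ii)]. Replace $\rho$ by $\rho-|\cdot-z|^2$. For small $r\in(0,\varepsilon)$ the set

$$D=\{y\in M:|y-z|\le r,\ \rho(y)\ge0\}$$

is then compact, and $f<0$ on $D\setminus\{z\}$. For $h=e^{\kappa\rho}-1$ we have

$$H_yh(v)=\kappa^2e^{\kappa\rho(y)}\big[\langle\nabla\rho(y),v\rangle^2+\kappa^{-1}H_y\rho(v)\big].$$

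Take $\kappa$ large and $r$ small, so that the bracket is at least $\langle p,v\rangle^2-\varepsilon|v|^2$ for $y\in D$ and $v\in T_y$.

Choose $\delta>0$ such that $f+\delta h\le0$ on $D\cap\{|y-z|=r\}$. The same inequality holds on $D\cap\{\rho=0\}$. By (3), $f'(z;p)=0$. Hence $f+\delta h=\delta\kappa t+o(t)$ along a curve of $M$ leaving $z$ with velocity $p$. The maximum of $f+\delta h$ on $D$ is thus positive, and is attained at a point $y$ interior to $D$ in $M$.

For $s\in\partial f(y)$, the subgradient inequality shows that $\langle s,\cdot\rangle+\delta h$ also has a local maximum on $M$ at $y$. So $Q_{y,s}+\delta H_yh\le0$, and (5) holds with $\xi=s/(\delta\kappa^2e^{\kappa\rho(y)})$.

[Assertion (iii)]. Otherwise, by separation, some $Q_{z,\eta}$ is negative on the unit sphere of $T_z\cap p^\perp$ (vacuously so if $m=1$). By compactness and continuity there are $\Lambda,\theta>0$ with

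$$Q_{y,\eta}(v)-\Lambda\langle p,v\rangle^2\le-\theta|v|^2$$

for all $y\in M$ near $z$ and $v\in T_y$. Use (5) with a small $\varepsilon<\theta/\Lambda$. Then $Q_{y,\eta+\Lambda\xi}$ is negative definite, a contradiction. ∎

**Proof of Theorem 1.2.** Assume (3) and choose a contact pair $(z,p)$. Let $p_y$ be the projection of $p$ onto $T_y$. In (5) we have $\lambda_{\max}\le\varepsilon$ and $\lambda_{\min}\le\varepsilon-|p_y|^2$. So (2) gives $|p_y|^2\le(k+1)\varepsilon$. This is impossible, because $|p_y|\to1$ as $\varepsilon\to0$. ∎

**Proof of Theorem 1.1.** Clearly (d) implies (b) and (b) implies (c). Lemma 1.3(i) with $\mu>0$ shows that (a) implies (b).

[Condition (c) implies (a)]. Suppose that $Q_{0,\xi}$ is negative definite, where $0\in M$ and $\xi\in N_0$. Near $0$, write $M$ as a graph $w=u(y)$, with $y\in T_0$ and $w\in N_0$. The function

$$g(y,w)=\langle\xi,w-u(y)\rangle+|w-u(y)|^2$$

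vanishes on this graph, and its Hessian at $0$ is positive definite.

Let $g_2$ be the second order Taylor polynomial of $g$ at $0$. Let $\chi$ be smooth, compactly supported, and equal to $1$ on the ball of radius $2$. Put

$$G(x)=g_2(x)+\chi(x/r)\,(g-g_2)(x).$$

The Hessian of the second term tends to $0$ uniformly as $r\to0$. Fix $r$ so small that $G$ is strongly convex on $\mathbb R^n$, the set $C\cap\{|x|\le2r\}$ lies in the graph, and $M$ has points with $|x|>2r$. Define

$$f(x)=G(x)-\varepsilon(r^2-|x|^2)_+^3+\Lambda(|x|^2-r^2)_+^3 .$$

For small $\varepsilon>0$ this function is $\mathcal C^2$ and strongly convex. For large $\Lambda$ it is positive on $\{|x|\ge2r\}$.

On $C$, therefore, $f$ has the sign of $|x|-r$, and all three signs occur by connectedness. At points of $C$ with $|x|=r$ we have $\nabla f(x)=\nabla g(x)\in N_x$. Thus the test is not exact for $f$.

[Condition (a) implies (d) when $m=n-1$]. Assume (3) with $f$ strictly convex. Choose coordinates such that $0\in F$ and $M$ is locally the graph $x_n=u(y)$, with $\nabla u(0)=0$. The set $\partial f(0)$ is a segment of the normal line that avoids $0$, so we may suppose that it lies in $(0,\infty)e_n$.

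Then $f$ increases strictly in $x_n$ near $0$, and $\{f\le0\}$ is locally given by $x_n\le\psi(y)$, with $\psi$ strictly concave. If $q$ is a supergradient of $\psi$ at $y$, then $(-q,1)$ is a positive multiple of a subgradient of $f$ at $(y,\psi(y))$. By (3), wherever $u=\psi$, both $\psi$ and $w=\min(u,\psi)$ are differentiable with gradient $\nabla u$. In particular $\nabla\psi(0)=0$, and $\psi<0$ away from $0$.

Fix a small closed ball $B$ centred at $0$. There are points $a$ arbitrarily near $0$ with $u(a)<\psi(a)$, and the supergradients $q$ of $\psi$ at these points tend to $0$. Fix such $a$ and $q$ with $w-\langle q,\cdot\rangle<0$ on $\partial B$. Since $w(0)=0$, every maximizer $b$ of $w-\langle q,\cdot\rangle$ on $B$ is interior.

If $u(b)\ge\psi(b)$, then either $w=\psi$ near $b$ or $\nabla w(b)=\nabla\psi(b)$. In both cases $q$ is a supergradient of $\psi$ at $b$. Strict concavity forces $b=a$, which is absurd.

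So all maximizers lie in the open set $\{u<\psi\}\cap\operatorname{int}B$. For small $\varepsilon>0$ the same is true of the maximizers of $w-\langle q,\cdot\rangle+\varepsilon|\cdot|^2$. At such a point $D^2u\le-2\varepsilon I$, contrary to (a). ∎

A compact $M$, such as a sphere, has a definite form at a point farthest from the origin. The test therefore fails on it for some strongly convex objective. The next example shows that (2) cannot be weakened to the saddle condition in Theorem 1.2.

**Example 1.4.** The surface $x_3=x_1^3$ in $\mathbb R^3$ is saddle. For $f(x)=x_3$, every feasible point at level $0$ is stationary, although $f$ takes both signs on the surface.

## 2. Extending the characterization to strictly convex objectives in higher codimension

We now ask whether (d) remains equivalent to (a) when $m<n-1$. The answer depends on the smoothness of the objective. Consider the following condition:

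$(S)$ *$f$ is differentiable, and on each bounded set $\nabla f$ has a modulus of continuity $\omega$ with $\omega(r)=o(r^{1/3})$ as $r\downarrow0$.*

It holds whenever $\nabla f$ is locally Hölder with an exponent greater than $1/3$.

**Theorem 2.1.** *(a) Let $M$ be real-analytic. The level test is exact on $C$ for every strictly convex $f$ satisfying $(S)$ if and only if $M$ is saddle.*

*(b) The surface $M=\{(\zeta,\zeta^3\bar\zeta):\zeta\in\mathbb C\}\subset\mathbb C^2=\mathbb R^4$ is saddle. The level test fails on it for some strictly convex $f$ whose gradient is $\frac13$-Hölder on bounded sets.*

Two comments may be helpful.

- The dimension in (b) is the least possible. If $n\le3$, a saddle submanifold is a hypersurface or has $II=0$, so Section 1 applies.
- Part (a) comes from the following description of how the test can fail, which does not require strict convexity.

**Proposition 2.2.** *Let $M$ be real-analytic and saddle, and let $f$ be convex. Assume that $f$ satisfies $(S)$ or that $m=n-1$. If the level test is not exact for $f$ on $C$, there are a nonconstant analytic arc $\gamma$ in $M$ and a vector $s$, with $\langle s,\cdot\rangle$ nonconstant on $M$, such that*

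$$s\in\partial f(\gamma(t))\cap N_{\gamma(t)}\quad\text{for all }t.\tag{6}$$

*In particular, $f$ is not strictly convex, and a hyperplane not containing $M$ is tangent to $M$ along $\gamma$.*

**Proof.** Assume (3). We will find $s$ in $\partial f(z)$ for some $z\in F$, so that $\langle s,\cdot\rangle$ is nonconstant on $M$ by (4).

Suppose first that $f|_M$ has a local maximum at some $z\in F$. For $s\in\partial f(z)$, put $\ell=\langle s,\cdot-z\rangle$. Then $\ell\le f\le0$ on $M$ near $z$. If $z$ were a strict local maximum of $\ell|_M$, then $\ell+\varepsilon|\cdot-z|^2$ would have a local maximum $y$ on $M$ for small $\varepsilon>0$. This would give $Q_{y,\xi}\le-2\varepsilon|\cdot|^2$ with $\xi=s+2\varepsilon(y-z)$, which is excluded.

So $z$ is not isolated in the analytic set $M\cap\{\ell=0\}$. By the curve selection lemma [10], this set contains a nonconstant analytic arc issuing from $z$. Near $z$ we have $f=\ell=0$ on the arc, so (4) and (3) give (6).

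From now on we assume that $f|_M$ has no local maximum on $F$.

*Claim 1. Let $\Sigma\subset M$ be a connected analytic submanifold of dimension $k$, covered by one chart. Suppose that*

$$0\in\operatorname{conv}\{II_x(v,v):v\in T_x\Sigma,\ |v|=1\}\qquad(x\in\Sigma).\tag{7}$$

*Then there are an analytic function $\phi\not\equiv0$ on $\Sigma$ and analytic vector fields $X_1,\dots,X_k$ on $\{\phi\ne0\}$, tangent to $\Sigma$ and with no common zero, such that*

$$\sum_i II(X_i,X_i)=0.\tag{8}$$

Let $\mathcal B$ be the semialgebraic set of symmetric bilinear maps $B:\mathbb R^k\times\mathbb R^k\to\mathbb R^n$ for which $\sum_{i=1}^kB(v_i,v_i)=0$ has a solution $(v_1,\dots,v_k)\ne0$. Every positive semidefinite $k\times k$ matrix is a sum of $k$ matrices $v_iv_i^{\mathsf T}$. By (7), the restriction of $II$ to $T\Sigma$, read in the chart, is thus an analytic map $x\mapsto B_x\in\mathcal B$.

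We use two standard facts [2]. A semialgebraic family of nonempty sets has a semialgebraic selection. Also, the domain of a semialgebraic map splits into finitely many semialgebraic analytic submanifolds, on each of which the map is analytic. Apply these facts to a selection $\sigma(B)$ of nonzero solutions.

Let $P_j$ be finitely many polynomials whose signs determine the pieces. Let $\phi$ be the product of those functions $P_j(B_x)$ that do not vanish identically on $\Sigma$. On $\{\phi\ne0\}$ all the signs are locally constant, so $B_x$ stays locally in one piece. Hence $\sigma(B_x)$ is analytic there, and it supplies the fields.

*Claim 2. The set $F$ contains a nonconstant analytic arc $\gamma$ along which (8) holds for some tangent vectors $X_i$ with $X_1=\gamma'$.*

Let $U$ be a connected chart domain of $M$ meeting $F$. Since $M$ is saddle, separation gives (7) for $\Sigma=U$. Take $\phi$ and $X_i$ from Claim 1. There are two cases.

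Suppose that $V=\{\phi\ne0\}$ contains a point $z_0\in F$. Let $(z,p)$ be a contact pair with $z\in V$. Apply (5) to each $X_i(y)$ and add. By (8),

$$\sum_i\langle p,X_i(y)\rangle^2\le\varepsilon\sum_i|X_i(y)|^2 .$$

Letting $\varepsilon\to0$ gives $\langle p,X_i(z)\rangle=0$ for all $i$.

We now use Bony's invariance theorem [3, Théorème 2.1]. Let $E$ be relatively closed in an open set $V\subset\mathbb R^m$, and let $X$ be a locally Lipschitz vector field on $V$. Suppose that whenever an open ball in $V\setminus E$ has a boundary point $z\in E$, the vector $X(z)$ is tangent to that ball. Then every integral curve of $X$ that meets $E$ stays in $E$.

We have just checked the hypothesis for $E=V\setminus A$ and each $X_i$. The local flows of the $X_i$ thus preserve $A\cap V$ and its complement in $V$, and hence $F\cap V$. Renumber the fields so that $X_1(z_0)\ne0$, and let $\gamma$ be the integral curve of $X_1$ through $z_0$.

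Suppose instead that $\phi=0$ on $F\cap U$. As $\phi\not\equiv0$ is analytic, its derivatives cannot all vanish on $F\cap U$. So some partial derivative $\rho$ of $\phi$, possibly of order zero, vanishes on $F\cap U$ and has $D\rho(z_0)\ne0$ at a point $z_0\in F\cap U$. Take a small coordinate box around $z_0$ in which $\rho$ is one of the coordinates. The hypersurface $\Sigma=\{\rho=0\}$ cuts the box into two connected open halves, both disjoint from $F$.

Each half lies in $A$ or misses $A$. At least one lies in $A$, because $z_0\in\overline A$. They cannot both lie in $A$, because $z_0$ is not a local maximum. Hence $\Sigma\subset F$, and each $z\in\Sigma$ belongs to a contact pair with $T_z\cap p^\perp=T_z\Sigma$. Lemma 1.3(iii) gives (7) on $\Sigma$. Apply Claim 1 to $\Sigma$, and take an integral curve of one of the fields through a point where that field is nonzero.

*Claim 3. The arc $\gamma$ satisfies (6) for some $s$.*

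Contact points are dense in $F$, and $\partial f$ is locally bounded with closed graph. By Lemma 1.3(i), for each $t$ there is therefore $s(t)\in\partial f(\gamma(t))$ with $Q_{\gamma(t),s(t)}\le0$. By (8) this semidefinite form vanishes at $\gamma'(t)$, and so

$$\langle s(t),II_{\gamma(t)}(\gamma'(t),v)\rangle=0\qquad(v\in T_{\gamma(t)}).\tag{9}$$

If $m=n-1$, then $s(t)$ spans the normal line, and (9) says that the unit normal is constant along $\gamma$. For a fixed $t_0$ we get $\langle s(t_0),\gamma(t)-\gamma(t_0)\rangle=0=f(\gamma(t))$. By (4), the vector $s=s(t_0)$ satisfies (6).

If $(S)$ holds, then $s(t)=\nabla f(\gamma(t))$. Fix $t$ in the open parameter interval, and let

$$g=f-\langle s(t),\cdot-\gamma(t)\rangle\ge0 .$$

The function

$$\tau\mapsto g(\gamma(t+\tau))=-\langle s(t),\gamma(t+\tau)-\gamma(t)\rangle$$

is analytic and nonnegative. It vanishes at $0$ together with its first two derivatives, by (3) and (9). Its third derivative must then vanish too. Hence it is at most $L\tau^4$ for some $L$ and all small $\tau$.

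Starting at $x=\gamma(t+\tau)$, take a step of length $r$ against $\nabla g(x)=s(t+\tau)-s(t)$. Since $g\ge0$, we obtain

$$0\le L\tau^4-r\,|s(t+\tau)-s(t)|+r\,\omega(r).$$

With $r=\Lambda|\tau|^3$ this reads

$$|s(t+\tau)-s(t)|\le\frac L\Lambda|\tau|+\omega(\Lambda|\tau|^3)=\frac L\Lambda|\tau|+o(|\tau|).$$

As $\Lambda>0$ is arbitrary, $s'(t)=0$. Thus $s(t)$ is constant. ∎

**Proof of Theorem 2.1.** [Part (a)]. Sufficiency follows from Proposition 2.2. Necessity follows from Theorem 1.1, since $\mathcal C^2$ functions satisfy $(S)$.

[Part (b): the surface]. In polar coordinates, $M$ is parametrized by $X(r,a)=(re^{ia},r^4e^{2ia})$. For $r>0$ the vector $X_{aa}=-rX_r$ is tangent, so $II(X_a,X_a)=0$. At the origin $II=0$. Hence $M$ is saddle.

Let $\gamma(a)=X(1,a)$, let $\Gamma$ be the image of $\gamma$, and put $\nu(a)=(4e^{ia},-e^{2ia})$. This vector is orthogonal to $X_r$ and $X_a$ at $\gamma(a)$. With $c=\cos(b-a)$,

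$$\langle\nu(a),X(r,b)-\gamma(a)\rangle=4rc-2r^4c^2+r^4-3.\tag{10}$$

For $r=1$ this equals $-2(1-c)^2$. Also $|\nu(a)-\nu(b)|^2\le40(1-c)$. Consequently

$$\langle\nu(a),\gamma(b)-\gamma(a)\rangle+\tfrac1{800}|\nu(a)-\nu(b)|^4\le0.\tag{11}$$

[Part (b): a convex objective]. We use the convex extension theorem of Azagra, Le Gruyer and Mudarra [1, Theorem 4.11], with modulus $t^{1/3}$. Suppose that $\varphi:E\to\mathbb R$ and $G:E\to\mathbb R^n$, where $E\subset\mathbb R^n$, satisfy

$$\varphi(x)\ge\varphi(y)+\langle G(y),x-y\rangle+\delta|G(x)-G(y)|^4\qquad(x,y\in E)$$

for some $\delta>0$. Then $\varphi$ has a convex extension to $\mathbb R^n$ whose gradient is $\frac13$-Hölder and equals $G$ on $E$. By (11), we obtain such a function $g_0$ on $\mathbb R^4$ with $g_0(\gamma(a))=0$ and $\nabla g_0(\gamma(a))=\nu(a)$.

For $r>1$, choose $a$ in (10) so that $c=r^{-3}$. The arithmetic–geometric mean inequality gives

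$$g_0(X(r,b))\ge r^4+2r^{-2}-3>0 .$$

Let $P=\operatorname{conv}\Gamma$. Along a chord of $\Gamma$, the function $g_0$ vanishes at both ends and has negative initial slope. So it is negative inside every chord, and by convexity on all of $P\setminus\Gamma$.

For $0<r<1$, let $Z$ be a centred Gaussian variable of variance $-2\log r$. Then $\mathbb E\,e^{ikZ}=r^{k^2}$, so $X(r,b)=\mathbb E\,\gamma(b+Z)\in P\setminus\Gamma$. Letting $r\to0$ shows that $0\in P\setminus\Gamma$ as well. Thus $g_0(X(r,b))$ has the sign of $r-1$.

[Part (b): a strictly convex objective]. Write $P$ as the intersection of a sequence of closed balls $B_k$, and set

$$g=g_0+\sum_{k\ge1}2^{-k}\operatorname{dist}(\cdot,B_k)^2 .$$

The sum is nonnegative and convex, has a Lipschitz gradient, and vanishes together with its gradient on $P$. So $g$ has the same signs as $g_0$ on $M$, and the same gradient on $\Gamma$. The set $K=\{g\le0\}$ is compact and convex, with $0$ in its interior.

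The boundary of $K$ contains no segment. Indeed, a segment in $P\cap\partial K$ would lie in $\Gamma$, which is contained in a sphere. A segment not contained in $P$ has a subsegment outside some $B_k$, on which $\operatorname{dist}(\cdot,B_k)^2$, and hence $g$, is strictly convex.

Let $j$ be the gauge of $K$ and put $f=j^2-1$. If $f$ were affine on a segment, $j$ would be a positive constant there, producing a segment in $\partial K$. So $f$ is strictly convex.

On $\partial K$ we have $\langle\nabla g(y),y\rangle\ge-g(0)>0$. The implicit function theorem gives, for $x\ne0$,

$$\nabla f(x)=2j(x)\frac{\nabla g(y)}{\langle\nabla g(y),y\rangle},\qquad y=\frac{x}{j(x)},$$

while $\nabla f(0)=0$. This map is positively homogeneous of degree one and locally $\frac13$-Hölder away from $0$. It is therefore $\frac13$-Hölder on bounded sets.

Finally, $f$ has the sign of $g$, which on $M$ is the sign of $r-1$. Its zero set in $M$ is $\Gamma$, where $\nabla f=\frac23\nu$ is normal. Every point of $\Gamma$ thus satisfies (1) and is neither a minimum nor a maximum. ∎

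**Remark 2.3.** We have not determined whether analyticity can be relaxed in Theorem 2.1(a). For the class of all convex objectives, Section 1 gives a necessary condition and a sufficient one, and they do not coincide.

For analytic surfaces in $\mathbb R^3$ we can close this last gap, provided exactness is required on every piece of the surface.

**Corollary 2.4.** *Let $M\subset\mathbb R^3$ be a real-analytic surface not contained in a plane. The following are equivalent:*

*(a) the level test is exact for every convex $f$ on the closure of every connected open subset of $M$;*

*(b) $M$ has nonpositive Gauss curvature, and no plane is tangent to $M$ along a nonconstant analytic arc.*

**Proof.** [Condition (b) is sufficient]. Apply Proposition 2.2 to each connected open subset of $M$.

[Condition (b) is necessary]. The curvature condition follows from Theorem 1.1. Suppose that the plane $x_3=0$ is tangent to $M$ along an arc. Near a generic point of the arc, and in suitable coordinates, $M$ is a graph $x_3=u(x_1,x_2)$ and the arc is $x_2=\theta(x_1)$, with $\theta$ analytic and convex.

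Put $t=\theta(x_1)-x_2$. By analyticity $u\not\equiv0$, so $u=t^kb$, where $k\ge2$ and $b$ is analytic and not identically zero on the arc. Restrict to a small closed disc, centred on the arc, on which $b\ne0$. After reversing $x_3$ if necessary, $u<0$ wherever $t<0$ in this disc.

Extend $\theta$ from the relevant compact interval to a convex $\mathcal C^1$ function on $\mathbb R$, and let $f=x_3+\Lambda t_+^2$. This function is convex. For large $\Lambda$ it has the sign of $t$ on the part of the graph above the disc. Where $t=0$, its gradient $e_3$ is normal to $M$. So (a) fails. ∎
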